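\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\N}{\mathcal N}

\title{A corrected augmented Lagrangian formulation for fictitious domain methods:
optimal energy-norm convergence for Poisson and elliptic interface problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the low accuracy of the fictitious domain method with boundary Lagrange multipliers can be repaired in the multiplier block of the linear system. We consider the Poisson problem in a two- or three-dimensional box, with a smooth immersed boundary, smooth data, and Lagrange elements of any degree $p$ on a quasi-uniform unfitted mesh. The stiffness and coupling matrices are left unchanged. The zero block is replaced by a matrix that is local on boundary patches, whose size is a sufficiently large fixed multiple of the mesh size $h$. This matrix is obtained from a fixed number of background solves, one if $p=1$. The resulting scheme is stable for every multiplier space, without an inf-sup condition. If that space approximates to order $p$, the multiplier error is $O(h^p|\log h|)$ in $L^2$, and after an explicit postprocessing the solution error is $O(h^p)$ in the broken energy norm and $O(h^{p+1}|\log h|)$ in $L^2$. Without the correction, the error can be of order $h$ even far from the boundary, for every degree and every augmentation parameter. The ideal augmented Lagrangian preconditioner remains robust under mesh refinement, and the energy estimate extends to interface problems with a stiff inclusion.
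\end{abstract}

\section{Introduction}

A boundary value problem on a complicated domain can be solved on a simple domain containing it, provided that the boundary condition is imposed as a constraint. In the fictitious domain method with boundary Lagrange multipliers \cite{Babuska,GPP}, the simple domain is a box whose mesh takes no account of the geometry. Discretization leads to a system of the form
\begin{equation}\label{eq:saddle}
\begin{pmatrix}A&C^T\\ C&0\end{pmatrix}
\begin{pmatrix}\mathbf u\\ \boldsymbol\lambda\end{pmatrix}
=\begin{pmatrix}\mathbf f\\ \mathbf g\end{pmatrix}.
\end{equation}
The stiffness matrix $A$ does not see the geometry, so it is assembled once and any fast solver for the box can be used. This convenience comes with two well-known defects. The stability theory requires the multiplier mesh to be sufficiently coarse compared with the background mesh \cite{GG}, and the accuracy is low whatever the polynomial degree.

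We work with the following problem. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a rectangular box, and let $\omega\Subset\Omega$ be an open set with $C^\infty$ boundary $\Gamma$. Set $V=H^1_0(\Omega)$ and $a(u,v)=(\nabla u,\nabla v)_\Omega$. Given $f$ and $g$, find $(u,\lambda)\in V\times H^{-1/2}(\Gamma)$ such that
\begin{equation}\label{eq:problem}
a(u,v)+\langle\lambda,v\rangle_\Gamma=(f,v)_\Omega\quad\forall v\in V,
\qquad u=g\ \text{ on }\Gamma .
\end{equation}
The multiplier is the jump of the normal derivative of $u$ across $\Gamma$. The solution therefore has a kink that the background space cannot represent.

\subsection{Motivation and main contributions}

Benzi, Feder, Heltai and Mugnaioni \cite{BFHM1,BFHM} have developed augmented Lagrangian (AL) preconditioners for \eqref{eq:saddle}. In \cite{BFHM}, following Boffi and Lovadina \cite{BL}, they add the term $\gamma h^{-1}(u_h-g,v_h)_\Gamma$ to the variational formulation and use $-\gamma^{-1}hM$ as the multiplier block of the preconditioner, where $M$ is the multiplier mass matrix. Their spectral analysis dictates the power of $h$. Since the added term changes the discrete solution, its compatibility with the convergence rate is left as a check to be made for each problem.

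Our starting point is that the weight $hM$ has a second meaning. It is the size of the part of the Schur complement that the background mesh fails to resolve. We show that this part is almost local and can be measured by a few background solves. When the measured quantity is placed in the system itself, the lost orders of convergence are recovered.

The results below assume smooth data, a quasi-uniform background mesh and exact integration. Items (ii)--(v) also assume that $h$ is small and that the boundary patches used in the correction have size $H=\sigma h$, with $\sigma$ fixed and large enough. This is a parameter of the correction, and it does not restrict the multiplier space.
\begin{enumerate}
\item[(i)] Augmentation alone does not help. On Cartesian meshes there are smooth data for which the error is at least $ch$ away from $\Gamma$, for every degree $p$ and every $\gamma\ge0$ (Proposition~\ref{prop:barrier}).
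\item[(ii)] We replace the zero block in \eqref{eq:saddle} by a patchwise local matrix and keep $A$ and $C$. The new scheme is uniformly stable for every multiplier space (Theorem~\ref{thm:stab}).
\item[(iii)] For every $p\ge1$, and every multiplier space approximating to order $p$, the postprocessed solution $\tilde u_h$ satisfies
\[
\|\nabla_h(u-\tilde u_h)\|_{0,\Omega}\le ch^p,\qquad
\|u-\tilde u_h\|_{0,\Omega}+h\|\lambda-\lambda_h\|_{0,\Gamma}\le ch^{p+1}|\log h| ,
\]
where $\nabla_h$ is a piecewise gradient (Theorem~\ref{thm:main}). Postprocessing is needed only near $\Gamma$.
\item[(iv)] The energy estimate extends to interface problems with piecewise constant coefficients and a stiff inclusion, with a constant that stays bounded as the contrast grows (Theorem~\ref{thm:interface}).
\item[(v)] For the corrected form of \eqref{eq:problem}, the ideal AL preconditioner gives a mesh-independent GMRES rate, again for every multiplier space (Theorem~\ref{thm:prec}).
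\end{enumerate}

Optimal order on unfitted meshes has been reached by other routes. Cut elements \cite{BH} and their variants without cutting \cite{Lozinski} modify the stiffness matrix, and the method of \cite{BBH} adds a band of elements. Other methods look for a smooth extension of the solution \cite{Mommer,Regazzoni}; the formulation of \cite{Regazzoni} changes the coupling term and gains up to one order in the energy norm. See also \cite{CR}. We know of no earlier method that keeps both $A$ and $C$ and is proved to converge with the optimal order for every $p$.

Several of our ingredients have a history. Expanding the kink in powers of the distance to $\Gamma$ is the basis of \cite{Mayo,YH} and of the finite element correction in \cite{GSS}. The unresolved Schur complement is the restriction to $\Gamma$ of the fine-scale Green's operator \cite{HS}. Calibrating a discrete source against a known solution is how well indices are computed in reservoir simulation \cite{Peaceman,WDA}. For immersed boundaries, the first-order error has been attacked by shifting markers or masks \cite{Breugem,HVB} and by adding terms to the formulation \cite{BBG}. A weighted mass matrix in the multiplier block is used in \cite{BHL} to correct a geometric error, and our projection term is a local projection stabilization as in \cite{BC}. The pointwise estimate that we use is of the type introduced by Schatz \cite{Schatz}. What is new is the construction of the multiplier block from finitely many polynomial densities, together with its analysis at every order.

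\subsection{Outline}

Section~\ref{sec:notation} fixes the notation and the discrete spaces. Section~\ref{sec:formulation} proves the lower bound and defines the corrected formulation. Section~\ref{sec:connection} relates the correction to the unresolved Schur complement. Stability and convergence are proved in Section~\ref{sec:error}, and the preconditioner is studied in Section~\ref{sec:prec}. Section~\ref{sec:conc} summarizes the procedure and its limitations.

\section{Notation}\label{sec:notation}

We write $(\cdot,\cdot)_D$ for the inner product of $L^2(D)$ and $\|\cdot\|_{s,D}$ for the norm of $H^s(D)$. We assume $\operatorname{diam}\Omega\le1$ and set $\ell_h=1+|\log h|$. Constants $c$ are independent of $h$ and of the position of the mesh relative to $\Gamma$.

Let $\phi$ be the signed distance to $\Gamma$, positive outside $\omega$, and let $n=\nabla\phi$. Fix $t_0>0$, smaller than the reach of $\Gamma$, such that $\Sigma=\{|\phi|<t_0\}\Subset\Omega$. Every $x\in\Sigma$ is uniquely written as $x=\hat x+t\,n(\hat x)$, with $\hat x\in\Gamma$ and $t=\phi(x)$.

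\paragraph{Background space.} The space $V_h\subset V$ consists of continuous Lagrange elements of degree $p\ge1$ on a conforming, shape regular, quasi-uniform mesh of simplices ($\mathcal P^p$) or boxes ($\mathcal Q^p$), with maximal diameter $h$. We denote the Lagrange interpolant by $I_h$ and the $a$-orthogonal projection onto $V_h$ by $R_h$, and we put $Q=I-R_h$. Since $\Omega$ is convex,
\begin{equation}\label{eq:AN}
\|Qz\|_{0,\Omega}\le ch\|\nabla Qz\|_{0,\Omega}\qquad\forall z\in V .
\end{equation}

\paragraph{Multiplier space.} The space $\Lambda_h$ is any closed subspace of $L^2(\Gamma)$, with $L^2$-projection $\pi_h$. For error estimates only, we assume
\begin{equation}\label{eq:approx}
\|\mu-\pi_h\mu\|_{0,\Gamma}\le ch^s\|\mu\|_{s,\Gamma},\qquad s\in\{1,p\}.
\end{equation}
This holds for $\Lambda_h=L^2(\Gamma)$. It also holds for finite elements of degree at least $p-1$ on shape regular meshes of $\Gamma$ of size $O(h)$, however fine. By interpolation, \eqref{eq:approx} holds for $s=1/2$ as well, and by duality $\|\mu-\pi_h\mu\|_{-1/2,\Gamma}\le ch^{1/2}\|\mu-\pi_h\mu\|_{0,\Gamma}$. Multipliers are measured in the norm
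\[
\|\mu\|_h^2=\|\mu\|_{-1/2,\Gamma}^2+h\|\mu\|_{0,\Gamma}^2 .
\]

\paragraph{Patches.} Let $H=\sigma h$ with $\sigma\ge1$. Independently of $\Lambda_h$, we partition $\Gamma$ into patches $F$ of diameter at most $H$. Each patch contains a set $\Gamma\cap B(x_F,cH)$ with $x_F\in\Gamma$. For $0<\epsilon\le H$, the part of $F$ within distance $\epsilon$ of $\Gamma\setminus F$ has measure at most $c\epsilon H^{d-2}$. The cells of a quasi-uniform curved triangulation have these properties. Throughout, $H\le H_0$, where $H_0<t_0/3$ is so small that the Cartesian coordinates $\xi_F$ of the tangent plane at $x_F$ form a chart of $\Gamma\cap B(x_F,2H)$, with uniform bounds.

Let $P_F$ be the space of polynomials of degree at most $p-1$ in $\xi_F$. Its elements are polynomials on $\mathbb R^d$, so they are defined on all of $\Gamma$. Scaling gives
\begin{equation}\label{eq:inverse}
H^{|\alpha|}\|\partial_\xi^\alpha q\|_{L^\infty(F)}\le c\|q\|_{L^\infty(F)}\le cH^{-(d-1)/2}\|q\|_{0,F}\qquad\forall q\in P_F .
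\end{equation}
We denote by $\Pi_F\mu\in P_F$ the best approximation of $\mu$ in $L^2(F)$, by $\Pi\mu$ the function equal to $\Pi_F\mu$ on each $F$, and by $\kappa=I-\Pi$ the fluctuation operator.

\paragraph{Schur complements.} Define $G\mu\in V$ by $a(G\mu,v)=\langle\mu,v\rangle_\Gamma$ for all $v\in V$, and set
\[
S\mu=(G\mu)|_\Gamma,\qquad S_h\mu=(R_hG\mu)|_\Gamma .
\]
The form $\langle\mu,S\mu\rangle_\Gamma=\|\nabla G\mu\|_{0,\Omega}^2$ is equivalent to $\|\mu\|_{-1/2,\Gamma}^2$. The operator $S$ differs from the single layer operator by a smoothing operator, and it is an isomorphism from $H^s(\Gamma)$ onto $H^{s+1}(\Gamma)$ for every real $s$; see \cite{McLean}.

\section{Corrected augmented Lagrangian formulation}\label{sec:formulation}

The continuously augmented scheme of \cite{BFHM} seeks $(u_h,\lambda_h)\in V_h\times\Lambda_h$ such that
\begin{equation}\label{eq:old}
\begin{cases}
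a(u_h,v)+\gamma h^{-1}(u_h-g,v)_\Gamma+(\lambda_h,v)_\Gamma=(f,v)_\Omega&\forall v\in V_h,\\
(u_h-g,\mu)_\Gamma=0&\forall\mu\in\Lambda_h .
\end{cases}
\end{equation}
For $\gamma=0$ this is \eqref{eq:saddle}, whose solution is not changed by algebraic augmentation. We first show that the error caused by the kink is not confined to a neighborhood of $\Gamma$.

\begin{proposition}\label{prop:barrier}
Let $g=0$ and $f\in C_c^\infty(\Omega)$. Suppose that $\lambda(y_0)\ne0$ at a point $y_0\in\Gamma$ where $n$ is not parallel to a coordinate axis. Let the meshes be Cartesian, and assume \eqref{eq:approx}. Then there are $c,h_0>0$, independent of $\gamma\ge0$, such that every solution of \eqref{eq:old} with $h\le h_0$ satisfies
\[
(f,u-u_h)_\Omega\ge ch .
\]
\end{proposition}

\begin{proof}
Testing \eqref{eq:problem} with $u$ and $u_h$, and \eqref{eq:old} with $u_h$, we obtain $\|u_h\|_{1,\Omega}\le c$ and
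\[
(f,u-u_h)_\Omega=\|\nabla(u-u_h)\|_{0,\Omega}^2+\gamma h^{-1}\|u_h\|_{0,\Gamma}^2-2(\lambda,u_h)_\Gamma .
\]
The trace of $u_h$ is orthogonal to $\Lambda_h$, so $|(\lambda,u_h)_\Gamma|=|(\lambda-\pi_h\lambda,u_h-\pi_hu_h)_\Gamma|\le ch^{3/2}$. It remains to prove that $\|\nabla(u-u_h)\|_{0,\Omega}^2\ge ch$.

On a neighborhood $\Gamma_0\subset\Gamma$ of $y_0$, both $|\lambda|$ and the tangential gradients of all coordinate functions are bounded away from zero. The part of $\Gamma_0$ within distance $\epsilon h$ of the grid hyperplanes therefore has measure at most $c\epsilon$. For a small fixed $\epsilon$, at least $ch^{1-d}$ elements thus contain a ball $B(y,\epsilon h)$ with $y\in\Gamma_0$. The function $u$ is smooth up to $\Gamma$ on each side. On such a ball, $n(y)\cdot\nabla u$ is consequently, up to an error $o(1)$ in mean square, a step function with jump $\lambda(y)$ across the tangent plane. Its mean square distance from the polynomials of a fixed degree is bounded below. Each ball therefore contributes at least $ch^d$.
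\end{proof}

By Hopf's lemma, the hypothesis on $\lambda$ holds if $\omega$ is connected and $f\ge0$ is nonzero and supported in $\omega$. The $L^2$ error on the support of $f$ is then at least $ch$, so no modification of $u_h$ near $\Gamma$ can improve the rate.

\subsection{Correctors}

We need an explicit function with a prescribed kink. In the coordinates $(\hat x,t)$ we have $\Delta=\partial_t^2+(\Delta\phi)\partial_t+\Delta_t$, where $\Delta_t$ is a second-order operator in $\hat x$. Fix an integer $J\ge p+1$. For $\nu\in C^\infty(\Gamma)$, let
\[
U_\nu=\sum_{i=1}^Jt^i\,(\mathcal L_i\nu)(\hat x),\qquad \mathcal L_1\nu=\nu,\qquad \Delta U_\nu=O(t^{J-1}).
\]
For $2\le i\le J$, the vanishing of the coefficient of $t^{i-2}$ in $\Delta U_\nu$ determines $\mathcal L_i$ from its predecessors. By induction, $\mathcal L_i$ is a differential operator on $\Gamma$ of order at most $i-1$. For instance, $\mathcal L_2\nu=-\frac12(\Delta\phi)|_\Gamma\,\nu$.

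Fix $\eta\in C_c^\infty(-t_0,t_0)$, equal to $1$ near $0$. Define $\Psi\nu=-\eta(\phi)U_\nu$ where $0<\phi<t_0$, and $\Psi\nu=0$ elsewhere. This function is Lipschitz and vanishes on $\Gamma$. Green's formula gives
\begin{equation}\label{eq:probe}
a(\Psi\nu,v)=(\nu,v)_\Gamma+(f_\nu,v)_\Omega\qquad\forall v\in V,
\end{equation}
where $f_\nu=\Delta(\eta U_\nu)$ for $0<\phi<t_0$ and $f_\nu=0$ elsewhere. Since $\Delta U_\nu=O(t^{J-1})$, the function $f_\nu$ belongs to $W^{J-1,\infty}(\Omega)$. The \emph{corrector} of $\nu$ is
\[
\chi_\nu=Q\Psi\nu=\Psi\nu-R_h\Psi\nu .
\]
It is computed by one solve with the matrix $A$ and the load \eqref{eq:probe}. For $\gamma>0$ we define two operators on $L^2(\Gamma)$ by
\[
(D_h\mu)|_F=\chi_{\Pi_F\mu}|_F,\qquad K_h=D_h+\gamma^{-1}h\,\kappa .
\]
Since $\chi_\nu$ is linear in $\nu$, the correctors of the $\binom{p-1+d}{d}$ monomials of degree less than $p$ determine $D_h$ on all patches at once.

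The \emph{corrected scheme} seeks $(u_h,\lambda_h)\in V_h\times\Lambda_h$ such that
\begin{equation}\label{eq:scheme}
\begin{cases}
a(u_h,v)+(\lambda_h,v)_\Gamma=(f,v)_\Omega&\forall v\in V_h,\\
(u_h,\mu)_\Gamma-(K_h\lambda_h,\mu)_\Gamma=(g,\mu)_\Gamma&\forall\mu\in\Lambda_h .
\end{cases}
\end{equation}
The kink is then restored with the same correctors. With $\Sigma_F=\{x\in\Sigma:\hat x\in F\}$, we set
\begin{equation}\label{eq:post}
\tilde u_h=u_h-\chi_{\Pi_F\lambda_h}\ \text{ in }\Sigma_F,\qquad \tilde u_h=u_h\ \text{ in }\Omega\setminus\Sigma .
\end{equation}
We write $\nabla_h$ for the gradient taken separately on these sets.

\begin{remark}\label{rem:aug}
Take $\Lambda_h=L^2(\Gamma)$ and put $\lambda_H=\Pi\lambda_h$. The second equation of \eqref{eq:scheme} reads $u_h-D_h\lambda_H-g=\gamma^{-1}h\kappa\lambda_h$. Eliminating $\kappa\lambda_h$ gives
\[
\begin{cases}
a(u_h,v)+\gamma h^{-1}(u_h-D_h\lambda_H-g,v)_\Gamma+(\lambda_H,v)_\Gamma=(f,v)_\Omega&\forall v\in V_h,\\
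(u_h-D_h\lambda_H-g,\mu)_\Gamma=0&\forall\mu\in\operatorname{range}\Pi .
\end{cases}
\]
This is the continuous augmentation \eqref{eq:old}, applied to the constraint $u_h-D_h\lambda_H=g$ in place of $u_h=g$. Its $(1,1)$-block is the one used in \cite{BFHM}.
\end{remark}

\subsection{Algebraic problem}

Let $\Lambda_h$ have a finite basis $\{\psi_k\}$, and let $K_{kl}=(K_h\psi_l,\psi_k)_\Gamma$. The matrix of \eqref{eq:scheme} is
\begin{equation}\label{eq:matrix}
\mathcal A=\begin{pmatrix}A&C^T\\ C&-K\end{pmatrix},
\end{equation}
with the same $A$, $C$ and right-hand side as in \eqref{eq:saddle}. The entry $K_{kl}$ vanishes unless $\psi_k$ and $\psi_l$ meet a common patch. In general $K$ is not symmetric. If $\Lambda_h=\operatorname{range}\Pi$, then $K$ is block diagonal and $\gamma$ drops out.

\begin{example}
Let $p=1$, and let $\Lambda_h$ consist of the piecewise constants on the patches. Then $K$ is diagonal, with $K_{FF}=\int_FR_h(-\Psi1)$. Near $\Gamma$, the function $-\Psi1$ is the positive part of the signed distance, up to curvature terms. The whole modification thus consists of one Ritz projection of a distance function. In the one-dimensional analogue, a point that divides its cell in the ratio $\vartheta:(1-\vartheta)$ receives the weight $h\vartheta(1-\vartheta)$.
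\end{example}

Our regularity assumption is
\begin{equation}\label{eq:reg}
\lambda\in C^\infty(\Gamma),\qquad u^r:=u+\Psi\lambda\in W^{p+1,\infty}(\Omega).
\end{equation}
We write $\|\nu\|_*=\|\nu\|_{C^{J+p}(\Gamma)}$ and $\N=\|\lambda\|_*+\|u^r\|_{W^{p+1,\infty}(\Omega)}$. Assumption \eqref{eq:reg} holds if $g\in C^\infty(\Gamma)$ and $f\in C_c^\infty(\Omega)$. Indeed, $S\lambda=((-\Delta)^{-1}f)|_\Gamma-g$ is then smooth, and $-\Delta u^r=f+f_\lambda$ is a compactly supported function in $W^{p,\infty}(\Omega)$.

\section{Connection between the correction and the unresolved Schur complement}\label{sec:connection}

The continuous multiplier solves an equation with the operator $S$, while the background mesh provides only $S_h$. The first lemma shows that the difference has the size of the AL weight. The remaining lemmas show that $D_h$ has the same size and compensates for this difference to high order. Except in Lemma~\ref{lem:D}(b), the constants in this section do not depend on $\sigma$ or $\gamma$.

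\begin{lemma}\label{lem:gap}
The operator $S-S_h$ is symmetric and positive semidefinite on $L^2(\Gamma)$, and
\[
((S-S_h)\mu,\mu)_\Gamma=\|\nabla QG\mu\|_{0,\Omega}^2\le ch\|\mu\|_{0,\Gamma}^2 .
\]
Consequently $\|\mu\|_h^2$ is equivalent to $(S_h\mu,\mu)_\Gamma+h\|\mu\|_{0,\Gamma}^2$.
\end{lemma}

\begin{proof}
We have $((S-S_h)\mu,\nu)_\Gamma=a(QG\mu,QG\nu)$. For $z=QG\mu$, the trace inequality $\|z\|_{0,\Gamma}^2\le c\|z\|_{0,\Omega}\|z\|_{1,\Omega}$ and \eqref{eq:AN} give
$\|\nabla z\|_{0,\Omega}^2=(\mu,z)_\Gamma\le ch^{1/2}\|\mu\|_{0,\Gamma}\|\nabla z\|_{0,\Omega}$.
\end{proof}

To see that $Q$ is almost local we use two known facts. First, the Green's function $\mathcal G$ of the box is a finite signed sum of reflected periodic Green's functions, so that
\begin{equation}\label{eq:green}
|\partial_y^\alpha\mathcal G(y,y')|\le c_\alpha|y-y'|^{2-d-|\alpha|},\qquad|\alpha|\ge1 .
\end{equation}
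Second, there is $L_0$ with the following property. For $y\in\Omega$, $L_0h\le\rho\le1$, $B_\rho=B(y,\rho)\cap\Omega$, $s\in\{2,\infty\}$, $z\in V\cap W^{1,\infty}(\Omega)$ and $v\in V_h$,
\begin{equation}\label{eq:local}
\|\nabla Qz\|_{L^s(B_\rho)}\le c\Bigl(\|\nabla(z-v)\|_{L^s(B_{2\rho})}+\rho^{-1}\|z-v\|_{L^s(B_{2\rho})}+\rho^{\frac ds-\frac d2-1}\|Qz\|_{0,B_{2\rho}}\Bigr).
\end{equation}
For interior balls this is due to Nitsche and Schatz \cite{NS} when $s=2$, and to Schatz and Wahlbin \cite[Theorem~1.2]{SW} when $s=\infty$. It holds up to $\partial\Omega$ because odd reflection across the faces of the box preserves mesh regularity and Galerkin orthogonality.

We abbreviate $[z]=|z|+h|\nabla z|$. Pointwise bounds on gradients hold almost everywhere, and those on values hold everywhere, in particular on $\Gamma$.

\begin{lemma}\label{lem:local}
Let $z\in V\cap W^{1,\infty}(\Omega)$, and let $x$ belong to the element $T$. Then
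\[
[Qz](x)\le c\|[z]\|_{L^\infty(T)}+c\int_\Omega\frac{h^p\,|\nabla z(y)|}{(h+|x-y|)^{d+p-1}}\,dy .
\]
\end{lemma}

\begin{proof}
Choose $\delta_x$ supported in $T$, with $|\delta_x|\le ch^{-d}$ and $(\delta_x,v)_\Omega=v(x)$ for all $v\in V_h$. Let $w\in V$ solve $-\Delta w=\delta_x$, and put $E=Qw$. Then
\[
R_hz(x)=a(w,R_hz)=a(R_hw,z)=(\delta_x,z)_\Omega-a(E,z).
\]
We claim that
\begin{equation}\label{eq:E}
|\nabla E(y)|\le ch^p(h+|x-y|)^{1-d-p}.
\end{equation}
Applied at every point of $T$, this bounds $\|R_hz\|_{L^\infty(T)}$ by the right-hand side of the lemma, and an inverse estimate does the same for $h\nabla R_hz$.

By $H^2$ regularity, $\|\nabla E\|_{0,\Omega}\le ch^{1-d/2}$, and \eqref{eq:green} gives $|\nabla w|\le ch^{1-d}$. An inverse estimate for $R_hw$ then yields $|\nabla E|\le ch^{1-d}$. This proves \eqref{eq:E} when $|x-y|\le Lh$, for any fixed $L$.

Let $L\ge\max\{8,4L_0\}$, to be chosen; we may assume $Lh\le1$. For $j\ge0$ put
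\[
\rho_j=2^jLh,\qquad A_j=\{y\in\Omega:\rho_j\le|y-x|+Lh<2\rho_j\},\qquad A_j'=\bigcup_{|i-j|\le1}A_i .
\]
Set $m=p+d/2-1$ and $X=\max_j\rho_j^m\|\nabla E\|_{0,A_j}$.

We first bound $E$ by duality. Let $\varphi$ be supported in $A_j'$ with $\|\varphi\|_{0,\Omega}=1$, and let $\zeta\in V$ solve $-\Delta\zeta=\varphi$. Then $(E,\varphi)_\Omega=a(E,\zeta-I_h\zeta)$. On the sets $A_i$ with $|i-j|\le3$ we use $\|\nabla(\zeta-I_h\zeta)\|_{0,\Omega}\le ch$. On the others, \eqref{eq:green} gives
\[
\|\nabla(\zeta-I_h\zeta)\|_{0,A_i}\le ch^p(\rho_i\rho_j)^{d/2}\max\{\rho_i,\rho_j\}^{1-d-p}.
\]
Multiplying by $\|\nabla E\|_{0,A_i}\le X\rho_i^{-m}$ and summing, we find
\begin{equation}\label{eq:dual}
\rho_j^{m-1}\|E\|_{0,A_j'}\le cX\Bigl(\frac h{\rho_j}+\frac h{\rho_j}\sum_{i<j}\Bigl(\frac h{\rho_i}\Bigr)^{p-1}+\sum_{i>j}\Bigl(\frac h{\rho_i}\Bigr)^p\Bigr)\le cX\,\frac{j+1}{2^jL}\le\frac{cX}L,
\end{equation}
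with $c$ independent of $L$.

For $j\ge1$, cover $A_j$ by a bounded number of balls of radius $\rho_j/8$ centered in $A_j$. The doubled balls, intersected with $\Omega$, lie in $A_j'$. The elements meeting them are at distance at least $\rho_j/8$ from $T$, so $[w-I_hw]\le ch^{p+1}\rho_j^{1-d-p}$ there. Thus \eqref{eq:local} with $s=2$ and \eqref{eq:dual} give
\[
\rho_j^m\|\nabla E\|_{0,A_j}\le ch^p+cX/L .
\]
For $j=0$, the global estimate bounds the left-hand side by $cL^mh^p$. Fixing $L$ large enough, we conclude that $X\le ch^p$. By \eqref{eq:dual}, $\|E\|_{0,A_j'}\le ch^p\rho_j^{1-m}$. Inserting this into \eqref{eq:local} with $s=\infty$ proves \eqref{eq:E} on $A_j$ for $j\ge1$.
\end{proof}

The next lemma is the key estimate. Each order of vanishing of the density at a point of $\Gamma$, up to $p$, gains one power of $h$ in the corrector at that point, with a logarithmic loss at the last order. We write $t_x=h+\dist(x,\Gamma)$.

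\begin{lemma}\label{lem:corr}
There is a splitting $\chi_\nu=\chi'_\nu+\chi''_\nu$, linear in $\nu\in C^\infty(\Gamma)$, with the following properties.
\begin{enumerate}
\item[(a)] We have $\|[\chi''_\nu]\|_{L^\infty(\Omega)}\le ch^{p+1}\ell_h\|\nu\|_*$ and $\|[\chi''_\nu]\|_{0,\Omega}\le ch^{p+1}\|\nu\|_*$. The same bounds hold for $Qz$ if $z\in V\cap W^{p+1,\infty}(\Omega)$, with $\|z\|_{W^{p+1,\infty}(\Omega)}$ in place of $\|\nu\|_*$.
\item[(b)] Let $x\in\Omega$, and let $x_0$ be a point of $\Gamma$ closest to $x$. Suppose that the derivatives of $\nu$ of order less than $j$ vanish at $x_0$, where $0\le j\le p$. Then
\[
[\chi'_\nu](x)\le ch^{p+1}\|\nu\|_*\cdot\begin{cases}t_x^{\,j-p},&j<p,\\ 1+|\log t_x|,&j=p.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\|\nu\|_*=1$, and let $\zeta=\Psi\nu-I_h\Psi\nu$. Let $\theta$ be a cutoff with $|\nabla\theta|\le1/h$, equal to $1$ within distance $h$ of $\Gamma$ and to $0$ beyond distance $2h$. Define $\chi'_\nu=Q(\theta\zeta)$ and $\chi''_\nu=Q((1-\theta)\zeta)$.

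(a) The function $(1-\theta)\zeta$ vanishes on the elements that meet $\Gamma$. On all other elements $\Psi\nu$ is smooth, with derivatives of order $p+1$ bounded by $c$. Hence $[(1-\theta)\zeta]\le ch^{p+1}$ in $\Omega$. Lemma~\ref{lem:local} gives
\[
[\chi''_\nu]\le ch^{p+1}+ch^{2p}\int_0^1(h+r)^{-p}\,dr\le ch^{p+1}\ell_h .
\]
The $L^2$ bound follows from \eqref{eq:AN} and the stability of $Q$ in the energy norm. For $Qz$, apply the same argument to $z-I_hz$.

(b) Let $\dist(y,\Gamma)\le2h$, let $T$ be an element containing $y$, and put $\rho=h+|y-x_0|$. At the projections of the points of $T$ onto $\Gamma$, the derivatives of $\nu$ of order at most $l\le J$ are bounded by $c\rho^{\max\{j-l,0\}}$. Since $\mathcal L_i$ has order at most $i-1$ and $|t|\le3h$ on $T$,
\[
\|\nabla\Psi\nu\|_{L^\infty(T)}\le c\sum_{l=0}^Jh^l\rho^{\max\{j-l,0\}}\le c\rho^j .
\]
The interpolation estimate for Lipschitz functions now gives $[\theta\zeta](y)\le ch\rho^j$.

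We apply Lemma~\ref{lem:local} to $\theta\zeta$. The local term vanishes unless $t_x\le4h$, and in that case it is at most $ch^{j+1}$, which satisfies the asserted bound. In the integral, $y$ ranges over a layer of width $4h$. There $|x-\hat y|\ge|x-x_0|$ and $|\hat y-x_0|\le2|x-\hat y|$, so
\[
\rho\le c(t_x+|\hat y-x_0|)\le c(h+|x-y|).
\]
The integral is therefore at most
\[
ch^{p+1}\int_\Gamma(t_x+|\hat y-x_0|)^{j+1-d-p}\,d\hat y\le ch^{p+1}\int_0^1(t_x+r)^{j-p-1}\,dr ,
\]
which proves (b).
\end{proof}

Under \eqref{eq:reg}, for $y\in F$ let $\tau_y\in P_F$ be the Taylor polynomial of $\lambda$ at $y$, of degree $p-1$, in the chart $\xi_F$. Its coefficients as a polynomial on $\mathbb R^d$ are bounded by $c\N$, and the derivatives of $\lambda-\tau_y$ of order less than $p$ vanish at $y$. By \eqref{eq:inverse}, $\Pi_F$ is bounded in $L^\infty(F)$, so
\begin{equation}\label{eq:taylor}
\|\lambda-\tau_y\|_{L^\infty(F)}+\|\Pi_F\lambda-\tau_y\|_{L^\infty(F)}\le cH^p\N .
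\end{equation}

\begin{lemma}\label{lem:D}
\begin{enumerate}
\item[(a)] For $q\in P_F$ and $x\in\Sigma_F$,
\begin{equation}\label{eq:chiq}
[\chi_q](x)\le c\bigl(h^2t_x^{-1}+h^2\ell_h\bigr)\|q\|_{L^\infty(F)} .
\end{equation}
In particular, $\|D_h\mu\|_{0,\Gamma}\le ch\|\Pi\mu\|_{0,\Gamma}$ for all $\mu\in L^2(\Gamma)$.
\item[(b)] Under \eqref{eq:reg}, the residual $r_h=(Qu)|_\Gamma+K_h\lambda$ satisfies $\|r_h\|_{L^\infty(\Gamma)}\le ch^{p+1}\ell_h\N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expand $q$ in the monomials $(\xi_F-\xi_F(\hat x))^\alpha$ with $|\alpha|<p$. By \eqref{eq:inverse} and $H\ge h$, the coefficients are at most $ch^{-|\alpha|}\|q\|_{L^\infty(F)}$. Each monomial is bounded in $\|\cdot\|_*$ and satisfies the hypothesis of Lemma~\ref{lem:corr}(b) with $j=|\alpha|$. Its contribution is thus at most
\[
c\bigl(h(h/t_x)^{p-j}+h^{p+1-j}\ell_h\bigr)\|q\|_{L^\infty(F)} .
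\]
Since $j\le p-1$, this gives \eqref{eq:chiq}. On $F$ we have $t_x=h$, so $|\chi_q|\le ch\|q\|_{L^\infty(F)}$ there. The bound for $D_h$ follows from \eqref{eq:inverse}.

(b) We have $Qu=Qu^r-\chi_\lambda$. Hence, at $y\in F$,
\[
r_h(y)=Qu^r(y)-\chi_{\lambda-\tau_y}(y)+\chi_{\Pi_F\lambda-\tau_y}(y)+\gamma^{-1}h\,\kappa\lambda(y).
\]
The first two terms are bounded by $ch^{p+1}\ell_h\N$ by Lemma~\ref{lem:corr}, with $j=p$. The last two are bounded by $chH^p\N$ by part (a) and \eqref{eq:taylor}.
\end{proof}

\section{Stability and error analysis}\label{sec:error}

Eliminating $u_h$ from \eqref{eq:scheme} leaves an equation for $\lambda_h$ with the operator $S_h+K_h$. The operator $D_h$ need not be positive. Nevertheless, the sum is coercive on all of $L^2(\Gamma)$, and every subspace inherits this property.

\begin{theorem}\label{thm:stab}
For every $\gamma>0$ there is $\sigma_0$, independent of $h$ and $\Lambda_h$, such that for $\sigma\ge\sigma_0$ and $H=\sigma h\le H_0$,
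\[
((S_h+K_h)\mu,\mu)_\Gamma\ge c\|\mu\|_h^2,\qquad|((S_h+K_h)\mu,\nu)_\Gamma|\le c'\|\mu\|_h\|\nu\|_h\qquad\forall\mu,\nu\in L^2(\Gamma).
\]
In particular, \eqref{eq:scheme} has a unique solution for every closed subspace $\Lambda_h\subset L^2(\Gamma)$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:small}
h^{1/2}\|\Pi\mu\|_{0,\Gamma}\le c\sigma^{-1/4}\|\mu\|_h ,
\end{equation}
with $c$ independent of $\sigma$. Let $q=\Pi\mu$ and $\epsilon=\sqrt{hH}$. On each patch set $\theta=\min\{1,\dist(\cdot,\Gamma\setminus F)/\epsilon\}$. Then $\theta q$ is Lipschitz on $\Gamma$. By \eqref{eq:inverse} and the assumptions on the patches,
\[
\|(1-\theta)q\|_{0,\Gamma}\le c(\epsilon/H)^{1/2}\|q\|_{0,\Gamma},\qquad\|\theta q\|_{1,\Gamma}\le c\epsilon^{-1}\|q\|_{0,\Gamma}.
\]
Interpolation gives $\|\theta q\|_{1/2,\Gamma}\le c\epsilon^{-1/2}\|q\|_{0,\Gamma}$. Therefore
\[
\|q\|_{0,\Gamma}^2=(\mu,q)_\Gamma\le c\bigl((\epsilon/H)^{1/2}\|\mu\|_{0,\Gamma}+\epsilon^{-1/2}\|\mu\|_{-1/2,\Gamma}\bigr)\|q\|_{0,\Gamma}.
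\]
As $\epsilon/H=h/\epsilon=\sigma^{-1/2}$, this is \eqref{eq:small}.

Lemmas~\ref{lem:gap} and \ref{lem:D}(a), together with \eqref{eq:small}, now yield
\begin{align*}
((S_h+K_h)\mu,\mu)_\Gamma&=(S_h\mu,\mu)_\Gamma+\gamma^{-1}h\|\mu\|_{0,\Gamma}^2-\gamma^{-1}h\|\Pi\mu\|_{0,\Gamma}^2+(D_h\mu,\mu)_\Gamma\\
&\ge\bigl(c\min\{1,\gamma^{-1}\}-c'\gamma^{-1}\sigma^{-1/2}-c'\sigma^{-1/4}\bigr)\|\mu\|_h^2 .
\end{align*}
The factor is positive for large $\sigma$. Continuity follows from the same two lemmas, and unique solvability from the Lax--Milgram lemma.
\end{proof}

From now on $\gamma>0$ and $\sigma\ge\sigma_0$ are fixed, and constants may depend on them. We write $e=\lambda-\lambda_h$ and $e_0=\lambda-\pi_h\lambda$. The next lemma shows that postprocessing replaces $R_hu$ by $u$, up to a small error.

\begin{lemma}\label{lem:post}
Assume \eqref{eq:reg}. Let $u_h\in V_h$ and $\lambda_h\in L^2(\Gamma)$ be arbitrary, and define $\tilde u_h$ by \eqref{eq:post}. Then $z=(u-\tilde u_h)-(R_hu-u_h)$ satisfies
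\[
\|z\|_{0,\Omega}+h\|\nabla_hz\|_{0,\Omega}\le c\bigl(h^{p+1}\N+h^{3/2}\|e\|_{0,\Gamma}\bigr).
\]
\end{lemma}

\begin{proof}
Outside $\Sigma$ we have $z=Qu^r-\chi_\lambda$ and $t_x\ge t_0$, so Lemma~\ref{lem:corr} with $j=0$ applies. In $\Sigma_F$, for every fixed $\tau\in P_F$,
\[
z=Qu^r-\chi'_{\lambda-\tau}-\chi''_{\lambda-\tau}-\chi_{\tau-\Pi_F\lambda_h}.
\]
We evaluate this identity and its gradient at $x$, and then choose $\tau=\tau_{\hat x}$.

The first term is covered by Lemma~\ref{lem:corr}(a). The second is at most $ch^{p+1}(1+|\log t_x|)\N$ by Lemma~\ref{lem:corr}(b), and the logarithm is square integrable uniformly in $h$. By linearity, the third is at most
\[
[\chi''_\lambda](x)+c\N\sum_{|\alpha|<p}[\chi''_{x^\alpha}](x),
\]
whose $L^2$ norm is at most $ch^{p+1}\N$. For the fourth, \eqref{eq:taylor} and \eqref{eq:inverse} give
\[
\|\tau-\Pi_F\lambda_h\|_{L^\infty(F)}\le c\bigl(h^p\N+H^{-(d-1)/2}\|e\|_{0,F}\bigr).
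\]
Moreover, $\int_{\Sigma_F}(h^2t_x^{-1}+h^2\ell_h)^2\,dx\le cH^{d-1}h^3$. Using \eqref{eq:chiq} and summing over the patches, we bound the $L^2$ norm of the fourth term by $ch^{3/2}(h^p\N+\|e\|_{0,\Gamma})$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $p\ge1$, $\gamma>0$, $\sigma\ge\sigma_0$ and $\sigma h\le H_0$. Assume the approximation property \eqref{eq:approx} and the regularity \eqref{eq:reg}. Then the solution of \eqref{eq:scheme} and its postprocessing \eqref{eq:post} satisfy
\begin{align}
\|\lambda-\lambda_h\|_{-1/2,\Gamma}+h^{1/2}\|\lambda-\lambda_h\|_{0,\Gamma}+\|\nabla(R_hu-u_h)\|_{0,\Omega}&\le ch^{p+1/2}\ell_h\N,\label{eq:main1}\\
\|\nabla_h(u-\tilde u_h)\|_{0,\Omega}&\le ch^p\N,\label{eq:main2}\\
\|u-\tilde u_h\|_{0,\Omega}&\le ch^{p+1}\ell_h\N .\label{eq:main3}
\end{align}
The constant depends on $\Lambda_h$ only through the constant in \eqref{eq:approx}.
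\end{theorem}

\begin{proof}
Subtracting the first equations of \eqref{eq:problem} and \eqref{eq:scheme} gives
\begin{equation}\label{eq:uerr}
u_h-R_hu=R_hGe,\qquad\text{hence}\qquad\|\nabla(u_h-R_hu)\|_{0,\Omega}\le c\|e\|_{-1/2,\Gamma}.
\end{equation}
On $\Gamma$ we therefore have $u_h-g=S_he-Qu$, and the second equation of \eqref{eq:scheme} becomes
\begin{equation}\label{eq:erreq}
((S_h+K_h)e,\mu)_\Gamma=(r_h,\mu)_\Gamma\qquad\forall\mu\in\Lambda_h .
\end{equation}
Take $\mu=e-e_0\in\Lambda_h$. Theorem~\ref{thm:stab}, assumption \eqref{eq:approx} and Lemma~\ref{lem:D}(b) yield
\[
\|e\|_h\le c\bigl(\|e_0\|_h+h^{-1/2}\|r_h\|_{0,\Gamma}\bigr)\le ch^{p+1/2}\ell_h\N .
\]
With \eqref{eq:uerr}, this proves \eqref{eq:main1}. Since $h^{1/2}\ell_h$ is bounded, \eqref{eq:main2} follows from Lemma~\ref{lem:post}.

For \eqref{eq:main3}, we write \eqref{eq:erreq} as $\pi_hSe=\pi_h\bigl(r_h+(S-S_h)e-K_he\bigr)$. Both $S-S_h$ and $K_h$ have norm at most $ch$ on $L^2(\Gamma)$. Also, $\|(I-\pi_h)Se\|_{0,\Gamma}\le ch\|Se\|_{1,\Gamma}\le ch\|e\|_{0,\Gamma}$. Thus
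\[
\|e\|_{-1,\Gamma}\le c\|Se\|_{0,\Gamma}\le c\bigl(\|r_h\|_{0,\Gamma}+h\|e\|_{0,\Gamma}\bigr)\le ch^{p+1}\ell_h\N .
\]
If $\zeta\in V$ solves $-\Delta\zeta=Ge$, then $\|Ge\|_{0,\Omega}^2=(e,\zeta)_\Gamma\le c\|e\|_{-1,\Gamma}\|Ge\|_{0,\Omega}$, by $H^2$ regularity and the trace theorem. By \eqref{eq:AN} and Lemma~\ref{lem:gap}, $\|QGe\|_{0,\Omega}\le ch^{3/2}\|e\|_{0,\Gamma}$. Hence $\|u_h-R_hu\|_{0,\Omega}=\|Ge-QGe\|_{0,\Omega}\le ch^{p+1}\ell_h\N$, and Lemma~\ref{lem:post} completes the proof.
\end{proof}

\begin{remark}
Outside $\Sigma$, estimates \eqref{eq:main2} and \eqref{eq:main3} concern $u_h$ itself. They can therefore be compared directly with Proposition~\ref{prop:barrier}, for a source supported outside $\Sigma$. For $p=1$, a diagonal matrix raises the order there from one to two, up to the logarithm.
\end{remark}

\subsection{Example: elliptic interface problems}

Let $\omega$ be connected, with diffusion coefficient $\beta>1$, and let the coefficient be $1$ outside. We consider
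\begin{equation}\label{eq:interface}
-\Delta u=f\ \text{ in }\Omega\setminus\Gamma,\qquad u_1=u_2,\quad\partial_nu_1=\beta\,\partial_nu_2\ \text{ on }\Gamma,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $u_1$ and $u_2$ are the restrictions of $u$ to $\Omega\setminus\overline\omega$ and to $\omega$. The physical sources are $f$ and $\beta f$. The pair formed by $u$ and $\lambda=(\beta-1)\partial_nu_2$ satisfies \eqref{eq:problem} with $g=u|_\Gamma$.

As in the distributed multiplier formulation treated in \cite{BFHM}, we use a second, independent space $V_{2,h}\subset H^1(\omega)$. Here, however, the two spaces are coupled only on $\Gamma$. Let $V_{2,h}$ and $\Lambda_h$ be finite dimensional and contain the constants. We seek $(u_h,w_h,\lambda_h)\in V_h\times V_{2,h}\times\Lambda_h$ such that
\begin{equation}\label{eq:ischeme}
\begin{cases}
a(u_h,v)+(\lambda_h,v)_\Gamma=(f,v)_\Omega&\forall v\in V_h,\\
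(\beta-1)(\nabla w_h,\nabla z)_\omega-(\lambda_h,z)_\Gamma=(\beta-1)(f,z)_\omega&\forall z\in V_{2,h},\\
(u_h-w_h-K_h\lambda_h,\mu)_\Gamma=0&\forall\mu\in\Lambda_h .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:interface}
Let $\beta\ge\beta_0>1$, and let the assumptions of Theorem~\ref{thm:main} hold for the solution of \eqref{eq:interface}. Then \eqref{eq:ischeme} has a unique solution, and
\[
\|\nabla_h(u-\tilde u_h)\|_{0,\Omega}+\|\nabla(u_2-w_h)\|_{0,\omega}+\|\lambda-\lambda_h\|_h\le c\Bigl(h^p\N+\inf_{z\in V_{2,h}}\|\nabla(u_2-z)\|_{0,\omega}\Bigr).
\]
The constant depends on $\beta$ only through $\beta_0$.
\end{theorem}

\begin{proof}
Let $z_h\in V_{2,h}$ attain the infimum, which we call $\mathcal E$, and have the same mean as $u_2$. Then $\|u_2-z_h\|_{1/2,\Gamma}\le c\mathcal E$. Put $\xi=w_h-z_h$. The pair $(u_2,\lambda)$ satisfies the second equation of \eqref{eq:ischeme}, so $(\beta-1)\|\nabla\xi\|_{0,\omega}^2=-(e,\xi)_\Gamma$. Relation \eqref{eq:uerr} still holds, and the third equation becomes
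\[
((S_h+K_h)e-\xi,\mu)_\Gamma=(r_h-(u_2-z_h),\mu)_\Gamma\qquad\forall\mu\in\Lambda_h .
\]
Taking $\mu=e-e_0$, we obtain
\[
((S_h+K_h)e,e)_\Gamma+(\beta-1)\|\nabla\xi\|_{0,\omega}^2=((S_h+K_h)e-\xi,e_0)_\Gamma+(r_h-(u_2-z_h),e-e_0)_\Gamma .
\]
Since $e_0$ is orthogonal to the constants, $|(\xi,e_0)_\Gamma|\le c\|\nabla\xi\|_{0,\omega}\|e_0\|_h$. Theorem~\ref{thm:stab} and Young's inequality give
\[
\|e\|_h^2+(\beta-1)\|\nabla\xi\|_{0,\omega}^2\le c\Bigl(\frac{\beta}{\beta-1}\|e_0\|_h^2+h^{-1}\|r_h\|_{0,\Gamma}^2+\mathcal E^2\Bigr).
\]
The estimate follows from Lemma~\ref{lem:D}(b), \eqref{eq:uerr} and Lemma~\ref{lem:post}. For $f=0$, the same bound gives $\lambda_h=0$, $u_h=0$ and $\nabla w_h=0$. The third equation with $\mu=1$ then gives $w_h=0$, so the square system \eqref{eq:ischeme} is nonsingular.
\end{proof}

\section{Preconditioning and spectral analysis}\label{sec:prec}

We return to the matrix \eqref{eq:matrix}. Let $M$ be the mass matrix of a finite dimensional space $\Lambda_h$, and let $W=hM$. We take as preconditioner
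\begin{equation}\label{eq:prec}
\mathcal M_\gamma=\begin{pmatrix}A&C^T\\ C&-\frac1\gamma W\end{pmatrix}
=\begin{pmatrix}A+\gamma C^TW^{-1}C&C^T\\0&-\frac1\gamma W\end{pmatrix}
\begin{pmatrix}I&0\\-\gamma W^{-1}C&I\end{pmatrix}.
\end{equation}
The first factor is the ideal AL preconditioner of \cite{BFHM}, and the second costs one further mass matrix solve. Put $\mathsf S=CA^{-1}C^T$ and $\mathcal H=\diag(A,\mathsf S+\gamma^{-1}W)$. By Lemma~\ref{lem:gap}, the squared $\mathcal H$-norm is uniformly equivalent to $\|\nabla v\|_{0,\Omega}^2+\|\mu\|_h^2$.

\begin{theorem}\label{thm:prec}
Under the assumptions of Theorem~\ref{thm:stab} there are constants $0<c_0\le1\le c_1$, independent of $h$ and $\Lambda_h$, such that
\[
\operatorname{Spec}(\mathcal M_\gamma^{-1}\mathcal A)\subset\{\nu\in\mathbb C:\operatorname{Re}\nu\ge c_0,\ |\nu|\le c_1\},
\]
and $1$ is an eigenvalue of multiplicity at least $\dim V_h$. The residuals of GMRES, applied to $\mathcal M_\gamma^{-1}\mathcal A$ in the $\mathcal H$ inner product, satisfy
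\[
\|\mathbf r_k\|_{\mathcal H}\le4\,(1-c_0^2/c_1^2)^{k/2}\,\|\mathbf r_0\|_{\mathcal H}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal X=\left(\begin{smallmatrix}I&A^{-1}C^T\\0&I\end{smallmatrix}\right)$. Then
\[
\mathcal A=\begin{pmatrix}A&0\\ C&-(\mathsf S+K)\end{pmatrix}\mathcal X,\qquad
\mathcal M_\gamma=\begin{pmatrix}A&0\\ C&-(\mathsf S+\gamma^{-1}W)\end{pmatrix}\mathcal X .
\]
Hence $\mathcal M_\gamma^{-1}\mathcal A=\mathcal X^{-1}\mathcal Z\mathcal X$, where $\mathcal Z=\diag\bigl(I,(\mathsf S+\gamma^{-1}W)^{-1}(\mathsf S+K)\bigr)$. The matrix $\mathsf S+K$ represents $S_h+K_h$ on $\Lambda_h$. By Theorem~\ref{thm:stab}, $\mathcal Z$ is coercive and bounded in the $\mathcal H$ inner product, with uniform constants $c_0$ and $c_1$. This proves the statements on the spectrum. As in \cite{EES}, it also gives $\|I-c_0c_1^{-2}\mathcal Z\|_{\mathcal H}^2\le1-c_0^2/c_1^2$. Finally, $\|A^{-1}C^T\boldsymbol\mu\|_A^2=\boldsymbol\mu^T\mathsf S\boldsymbol\mu$ shows that $\|\mathcal X^{\pm1}\|_{\mathcal H}\le2$. The residual bound follows by comparing GMRES with the polynomial $(1-c_0c_1^{-2}\nu)^k$.
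\end{proof}

\begin{remark}
In the Euclidean inner product the rate is the same, and the prefactor is multiplied by the square root of the condition number of $\mathcal H$. The proof also applies, at the operator level, to $\Lambda_h=L^2(\Gamma)$. The augmented block in \eqref{eq:prec} is then the matrix of $a(u,v)+\gamma h^{-1}(u,v)_\Gamma$, and no triple product is formed.
\end{remark}

\section{Conclusions, practical guidelines and outlook}\label{sec:conc}

For the smooth Poisson problems considered here, the first-order error of the fictitious domain method comes from a missing part of the Schur complement. That part has the scale of the AL weight, and it can be replaced by a local operator. The replacement restores the optimal order in the energy norm and, up to a logarithm, in $L^2$. It also removes the need for an inf-sup condition, and the ideal AL preconditioner remains robust.

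An existing code needs three additions:
\begin{enumerate}
\item Solve with $A$ and the load \eqref{eq:probe} for each monomial of degree less than $p$. The volume part of this load is as smooth across $\Gamma$ as desired if $J$ is large enough.
\item Assemble $K$ from the traces of these solutions, patch by patch, and solve the system with the matrix \eqref{eq:matrix}.
\item Apply \eqref{eq:post} where values near $\Gamma$ are wanted.
\end{enumerate}

The analysis has limits. It requires a smooth boundary, smooth data and a quasi-uniform mesh, and it assumes exact integration and exact inner solves. The threshold $\sigma_0$ is not explicit, and we report no computations. The construction suggests analogues for elasticity and Stokes flow, with one family of correctors for each component of the multiplier. These extensions, and the treatment of corners, remain open.

\end{document}
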